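# Minimum Wear Costs of Rate-1 Two-Page Shaping Codes Are the Upper Semicomputable Numbers, up to an Integer Shift

Claude

*Autonomous unpublished manuscript*

*Abstract*—For a single encoder and a memoryless source, the minimum wear cost of a flash memory shaping code is given by a simple formula. We consider rate-1 codes for cells shared by two pages that hold correlated memoryless data and are encoded and decoded separately. We determine which numbers occur as the minimum average wear cost when the probabilities are rational, the costs are nonnegative rationals, and the finite alphabets may have any size. Up to an integer shift, they are exactly the upper semicomputable reals. This remains true for sources with full support, uniformly distributed pages, and arbitrarily weak correlation. In particular, there is one fixed source and one fixed cost vector whose minimum wear cost is not a computable number. Every algorithmic method of proving lower bounds misses this minimum by a positive amount. The proof builds on the nonlocal games of Bowen, Chapman, and Vidick for the halting problem.

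## I. INTRODUCTION

A flash memory cell survives a limited number of program/erase cycles, and the damage done in each cycle depends on the level that is written. A *shaping code* stores data in a form that favors the less damaging levels. The basic question is how small the average wear can be made for a given source.

*Endurance codes* [1] shape uniformly random data, and *direct shaping codes* [2] are rate-1 dictionary codes for structured data. Liu, Huang, and Siegel [3] answered the basic question for a single encoder and an i.i.d. source. The minimum is the cost of a Gibbs distribution with the appropriate entropy, and compression followed by endurance coding approaches it. This theory was developed further in [4] and extended to costs with memory in [5].

A multilevel cell, however, is shared by several *pages*, which are written and read separately. The multilevel code of [6] lets the upper-page encoder consult the lower page. Other codes keep the pages apart [7], so that each can be accessed alone. If the pages hold related data, separate encoders can still use that correlation to steer the joint level of a cell. Separation of source and channel coding is known to fail in problems of this kind [8], but one might hope that another formula replaces the one in [3]. Indeed, when invertibility is not required, the joint distributions that two encoders can produce in a cell can be approximated by an algorithm [9].

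Several limits on such formulas are known. Exact solvability of network coding is undecidable [10]. Building on MIP\* = RE [11], the papers [12], [13] showed that the value of a test on permutations cannot be approximated. Reductions from the halting problem have since been given for quantum capacity [14] and for Gaussian network capacity [15]. These reductions attach a different instance to each Turing machine. By itself, such a reduction does not say which values occur, or whether any one instance has an uncomputable value. The model for a complete answer is the theorem of Hochman and Meyerovitch [16], which characterizes the capacities of two-dimensional constraints of finite type. We know of no earlier characterization of this kind for a finite memoryless coding problem.

In this paper, we prove one for rate-1 shaping of two separately encoded pages. Up to an integer shift, the minimum wear costs of rational instances are exactly the numbers that an algorithm can approach from above. The alphabets in our construction are large, and we make no claim about the four-level cell. In Section II, we define the model and obtain polynomial-size permutation tests for every recursively enumerable set, starting from the main theorem of [13]. In Section III, we show that the value of any permutation test is exactly the minimum wear cost of some instance. We then combine infinitely many tests into one test with a prescribed value and deduce the characterization.

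## II. PRELIMINARIES

### A. Basic Model

Let $\mathcal X=\{\pm1\}^b$. A cell stores one symbol of $\mathcal X$ for each page, and the level $(y,y')\in\mathcal X^2$ has wear cost $U(y,y')$. The source is an i.i.d. sequence of pairs $(X_i,Z_i)$ with distribution $P$ on $\mathcal X^2$. The first page holds $X^n$ and the second holds $Z^n$. The instance $(P,U)$ is *rational* if all entries of $P$ and $U$ are rational. We allow negative costs for convenience. Adding a constant to $U$ adds the same constant to the cost of every code.

A *page-separated code* of length $n$ is a pair of bijections $\phi,\psi:\mathcal X^n\to\mathcal X^n$. Its average wear cost and the minimum average wear cost are

$$A(\phi,\psi)=\frac1n\sum_{j=1}^n E\,U\big(\phi(X^n)_j,\psi(Z^n)_j\big),\qquad A^*(P,U)=\inf_{n,\phi,\psi}A(\phi,\psi).\tag{1}$$

A real number is *upper semicomputable* if it is the infimum of a computable sequence of rationals. It is *lower semicomputable* if its negative is upper semicomputable, and *computable* if it is both.

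**Remark 1.** A bijection is a direct shaping code with a fixed dictionary. Our sources will have uniform marginals. For such a page, a prefix-free code with expansion factor 1 meets the entropy bound with equality, so all its codewords have equal length. The general shaping codes of [3] therefore add nothing at rate 1.

For these sources, the next lemma shows that a vanishing error rate or $o(n)$ spare cells would not lower the minimum either.

**Lemma 1.** *Let $P$ have uniform marginals. Let $\phi,\psi:\mathcal X^n\to\mathcal X^n$ be any maps whose outputs each have entropy at least $n(b-\delta)$ bits. Then*

$$A(\phi,\psi)\geqslant A^*(P,U)-(\max U-\min U)\sqrt{2\delta\ln 2}.$$

□

*Proof:* By Marton's inequality [17], $\phi(X^n)$ can be coupled with a uniform word so that the expected fraction of differing symbols is at most $\sqrt{(\delta\ln2)/2}$. The joint distribution of $X^n$ and this word is a multiple of a doubly stochastic matrix. By Birkhoff's theorem, some bijection is at least as close to $\phi$. Replace $\phi$ by it, and do the same for $\psi$. ∎

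### B. Permutation Tests

We use a rational-valued form of the subgroup tests of [12]. A *test* $T$ consists of finitely many generators, a finite list of words in the generators and their inverses, and a cost function. An *action* assigns to each generator a permutation of a common finite nonempty set $V$. Words act from right to left.

The *pattern* of $v\in V$ records which listed words fix $v$. The cost $c(v)$ is a rational number determined by the pattern. The value of the test is

$$\operatorname{val}(T)=\inf_{\text{actions}}\frac1{|V|}\sum_{v\in V}c(v).\tag{2}$$

In a *pass/fail test*, each pattern either passes or fails. An action is *perfect* if no point fails.

We use two elementary facts.

**(F1)** A test may check equalities $wv=w'v$. It may also let each point carry a *mark*, a bit string chosen together with the action, and read the mark of $wv$.

To remove marks, use a new generator $\mu$ for each bit, and read that bit of $wv$ as 1 when $w^{-1}\mu w$ fixes $v$. Every action then defines marks. Conversely, a marked action on $V$ is realized on $V\times\{0,1\}$, with $\mu$ exchanging the two copies of each point whose bit is 0.

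**(F2)** If each generator is changed on at most a fraction $\epsilon$ of $V$, then $wv$ changes for at most a fraction $|w|\epsilon$ of the points $v$.

### C. Efficient Tests for Recursively Enumerable Sets

In a *game*, a referee draws a pair of questions $(x,x')$, receives a bit string in answer to each, and accepts or rejects. A question fixes the length of its answer and declares some positions *readable*. The *tailored* games of [12], [13] have the following property: once the questions and the readable bits of both answers are fixed, the accepted answer pairs form an affine subspace over $\mathbb F_2$, possibly empty.

A *strategy* of dimension $d$ assigns to each question $x$ a commuting family of Hermitian unitary $d\times d$ matrices, one for each answer bit. Let $\Pi_x^a$ project onto their joint eigenspace with eigenvalues $(-1)^{a_i}$. The answers $(a,a')$ have probability $\operatorname{tr}(\Pi_x^a\Pi_{x'}^{a'})$, where $\operatorname{tr}$ is the trace divided by $d$.

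The following is the theorem TMIP\* = RE of [13, Theorem 2.31]; see also [12, Theorem 7.4].

**Theorem 2.** *From a Turing machine $M$ one can compute in polynomial time a description of a tailored game with the following properties.*

*(a) Sampling the questions, finding the numbers of readable and unreadable answer bits, and deciding acceptance all take time polynomial in $|M|$.*

*(b) If $M$ halts, there is a strategy accepted with probability 1 in which all matrices are signed permutation matrices, those of readable bits are diagonal, and the matrices of any two questions that can be asked together commute.*

*(c) If $M$ does not halt, every strategy is accepted with probability at most $1/2$.* □

The conversion of games into tests in [12] uses a generator for every answer bit of every question. We need a much smaller test and a polynomial bound on its gap.

**Theorem 3.** *Let $\mathcal L\subseteq\{0,1\}^*$ be recursively enumerable. There are a polynomial $p_0$ and a polynomial-time algorithm that maps each string $u$ to a pass/fail test $T_u$ on three generators, with its words written out and its decision given by a Boolean circuit, such that:*

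*(a) if $u\in\mathcal L$, then $T_u$ has a perfect action;*

*(b) if $u\notin\mathcal L$, then in every action at least a fraction $1/p_0(|u|)$ of the points fail.* □

*Proof:* See Appendix A. ∎

## III. OPTIMAL PAGE-SEPARATED SHAPING CODES

### A. The Value of a Test as a Wear Cost

Fix a test $T$. We design an instance in which cheap codes must store certain source bits unchanged, in permuted order. Invertibility will then force these permutations to compose like the words of $T$.

Let $\mathcal W$ be a finite set of reduced words that contains the empty word $1$, all letters (generators and their inverses), and the words of $T$. We take it closed under deleting the leftmost letter. A *gate* is a pair $\gamma=(s,w)$, where $s$ is a letter and $w,sw\in\mathcal W$. Each gate has three *data bits*, named $u_\gamma,v_\gamma,t_\gamma$. Let $\mathcal D$ be the set of these names. The set of *slots* is

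$$\mathcal R=\{*\}\cup\big(\mathcal W\times(\{0\}\cup\mathcal D)\big).$$

Choose a small rational $0<\eta\leqslant1/8$, distinct rationals $\lambda_r\in[\eta,2\eta]$ for $r\in\mathcal R$, and $\tau=\eta/2$.

*The source.* A symbol of the first page is a uniform pair $(x,d)\in\{\pm1\}^{\mathcal R}\times\{\pm1\}^{\mathcal D}$. Given $(x,d)$, draw a noise vector $e\in\{\pm1\}^{\mathcal R}$ whose density with respect to the uniform distribution is

$$\lambda_*e_*+\prod_{w\in\mathcal W}\Big(1+\sum_{k\in\{0\}\cup\mathcal D}\lambda_{w,k}e_{w,k}+\tau\sum_{k\in\mathcal D}d_k\,e_{w,0}e_{w,k}\Big).\tag{3}$$

The symbol of the second page consists of the bits $z_r=x_re_r$ and $|\mathcal D|$ independent uniform padding bits. The function (3) has mean 1 and tends uniformly to 1 as $\eta\to0$. Thus, for small $\eta$, it defines a rational source with uniform marginals, as close to the uniform distribution as we wish.

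Write $e_r(i)$ for the noise in slot $r$ of source symbol $i$, and similarly for other bits. Reading off the coefficients of (3) gives three identities.

**(M1)** Call $\{r,r'\}$ a *tied pair* if it is $\{*,(1,0)\}$ or $\{(w,0),(w,k)\}$ with $k\in\mathcal D$. For a tied pair, $E[e_r(i)e_{r'}(i')]=\lambda_r\lambda_{r'}\mathbf 1\{i\neq i'\}$.

**(M2)** Given $X^n$, the variable $e_{w,0}(i)e_{w,k}(i)/\tau$ has mean $d_k(i)$. For two such variables with different words $w$, the conditional mean of the product is the product of the conditional means. This holds even if they come from the same source symbol.

**(M3)** For $B\subseteq\mathcal W$,

$$E\Big[\frac{e_*(i)}{\lambda_*}\prod_{w\in B}\frac{e_{w,0}(i_w)}{\lambda_{w,0}}\Big]=\prod_{w\in B}\mathbf 1\{i_w\ne i\}.$$

*The cost.* In a cell, the first page has a bit $y_r$ for each slot and three bits for each gate. Two of the three are named $a_\gamma$ and $a'_\gamma$. The second page has a bit $y'_r$ for each slot, together with padding. Put

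$$\hat e_r=y_ry'_r,\qquad \hat d_{w,k}=\frac{\hat e_{w,0}\hat e_{w,k}}{\tau},\qquad \operatorname{sel}(u,v,t)=\frac{u+v}2+t\,\frac{u-v}2.$$

On bits, $\operatorname{sel}$ returns $u$ if $t=1$ and $v$ if $t=-1$. Number the slots $1,\dots,R$ so that $\lambda_1>\dots>\lambda_R$. Expand the cost of $T$ as

$$c(v)=\sum_{B\subseteq\mathcal W}c_B\prod_{w\in B}\mathbf 1\{wv\ne v\}.$$

Define

$$\begin{aligned}
U_0&=\sum_{B}c_B\,\frac{\hat e_*}{\lambda_*}\prod_{w\in B}\frac{\hat e_{w,0}}{\lambda_{w,0}},\\
U_1&=\sum_{r=1}^R(R+1-r)(\lambda_r-\hat e_r),\qquad U_2=\sum_{\text{tied }\{r,r'\}}\frac{\hat e_r\hat e_{r'}}{\lambda_r\lambda_{r'}},\\
U_3&=\sum_{\gamma=(s,w)}\Big[2-a_\gamma\operatorname{sel}(\hat d_{w,u_\gamma},\hat d_{w,v_\gamma},\hat d_{sw,t_\gamma})-a'_\gamma\operatorname{sel}(\hat d_{1,v_\gamma},\hat d_{1,u_\gamma},\hat d_{s,t_\gamma})\Big].
\end{aligned}\tag{4}$$

For a given code, let $\bar U_i$ be its average cost under $U_i$. In this subsection, constants in $O(\cdot)$ may depend on $T$ and on the source, but not on the code or its length.

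The next lemma combines the maximal correlation argument of Witsenhausen [18] with the theorem of Friedgut, Kalai, and Naor [19]. Its error bound is linear, which will let us preserve the value of the test exactly.

**Lemma 4.** *Every page-separated code has $\bar U_1\geqslant0$. Moreover, there are permutations $\pi_r$ of $\{1,\dots,n\}$ such that*

$$\frac1n\sum_{r,j}\Pr\{\hat e_r(j)\ne e_r(\pi_r(j))\}=O(\bar U_1).$$

□

*Proof:* See Appendix B. ∎

**Theorem 5.** *For every test $T$, and for the source $P$ above, there is a rational cost $U$ with $A^*(P,U)=\operatorname{val}(T)$.* □

*Proof:* We first turn an action on $\{1,\dots,n\}$ into a code. In slot $(w,k)$ of cell $j$, each page stores its bit $(w,k)$ of source symbol $wj$. Slot $*$ is stored in place. For a gate $\gamma=(s,w)$, the first page stores $t_\gamma(j)$ and

$$a_\gamma(j)=\operatorname{sel}\big(u_\gamma(wj),v_\gamma(wj),t_\gamma(swj)\big),\qquad a'_\gamma(j)=\operatorname{sel}\big(v_\gamma(j),u_\gamma(j),t_\gamma(sj)\big).\tag{5}$$

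The pair $(a_\gamma(w^{-1}i),a'_\gamma(i))$ is $(u_\gamma(i),v_\gamma(i))$ or its reverse, according to the stored bit $t_\gamma(si)$. Hence both encoders are bijections. By $Ee_r=\lambda_r$ and (M1)–(M3), we have $\bar U_1=\bar U_2=\bar U_3=0$, and $\bar U_0$ is the average cost of the action.

Now take any code. Put $\delta_1=\bar U_1$ and let $\pi_r$ be given by Lemma 4. Replacing each $\hat e_r(j)$ by $e_r(\pi_r(j))$ changes each $\bar U_i$ by $O(\delta_1)$. Let $n\delta_2$ be the number of cells with $\pi_r(j)\ne\pi_{r'}(j)$, summed over tied pairs. By (M1),

$$\bar U_2\geqslant\delta_2-O(\delta_1).\tag{6}$$

For a word $w$, write $\sigma_w=\pi_{w,0}$. Renumber the source symbols so that $\sigma_1$ is the identity. Define the *ideal* gate bits by (5), with $wj$, $swj$, $sj$ replaced by $\sigma_w(j)$, $\sigma_{sw}(j)$, $\sigma_s(j)$. Let $n\delta_3$ be twice the expected number of bits $a_\gamma(j),a'_\gamma(j)$ that differ from their ideal values. These bits are functions of $X^n$, so (M2) gives

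$$\bar U_3\geqslant\delta_3-O(\delta_1+\delta_2).\tag{7}$$

Fix a gate $(s,w)$ and a cell $j$, and let $j'=\sigma_w(j)$. Suppose that $\sigma_{sw}(j)\neq\sigma_s(j')$. Then the ideal values of $a_\gamma(j)$ and $a'_\gamma(j')$ select from the same two bits under independent controls, so their correlation is $1/2$. The actual bits are uncorrelated, because a bijection has uniform output. Their two error probabilities therefore sum to at least $1/4$.

It follows that $\sigma_{sw}=\sigma_s\sigma_w$ outside $O(n\delta_3)$ cells. Let each generator $s$ act by $\sigma_s$. Using the gates $(s,s^{-1})$ and then induction on word length, we get $\sigma_w(j)=wj$ for all $w\in\mathcal W$ outside $O(n\delta_3)$ cells. By (M3),

$$\bar U_0\geqslant\operatorname{val}(T)-O(\delta_1+\delta_2+\delta_3).\tag{8}$$

Let the integer $K$ bound the constants in (6)–(8), and set

$$U=U_0+KU_3+K(K+1)U_2+K(K+1)^2U_1.$$

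When the bounds are added with these weights, all terms in $\delta_1,\delta_2,\delta_3$ cancel. Thus every code costs at least $\operatorname{val}(T)$. The codes built from actions approach this bound. ∎

### B. A Test with a Prescribed Value

We next build one test that runs infinitely many of the tests $T_u$. Its intended actions contain rectangles of levels $k=0,1,2,\dots$, whose numbers are proportional to $2^{-k}$. A rectangle of level $k$ earns the $k$th binary digit of a claimed number, but it must certify the first $2k$ digits. A false claim about digit $2k$ gains on the order of $4^{-k}$. It causes violations at a density of order $2^{-k}$ divided by a polynomial in $k$, so one fixed penalty suffices at all levels.

**Theorem 6.** *For every lower semicomputable $\alpha\in(0,1]$ there is a test $T$ with $\operatorname{val}(T)=-\alpha$.* □

*Proof:* Write $0.u=\sum_iu_i2^{-i}$. The set $\mathcal L=\{u:0.u<\alpha\}$ is recursively enumerable. Let $T_u$ be the tests of Theorem 3, with generators $s_1,s_2,s_3$.

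*Rows and rectangles.* A *row of level $k$* has a label $u\in\{0,1\}^{2k}$, a length $p_1(k)$, and three tracks.

1. Track 1 begins with $\triangleright\,u\,\triangleleft$. It then lists the words of $T_u$, each in brackets, with letters in the order in which they act.
2. If $k\geqslant1$, track 2 begins with $\triangleright\,u_1\cdots u_{2k-2}\,\triangleleft$.
3. The first position of track 3 holds the *digit* $u_k$, a flag that is set exactly when $k=0$, and an arbitrary *side bit*. Here $u_0=0$. Each closing bracket has an *answer bit* on this track.

All other entries are blank. The row is *valid* if its answer bits form a passing pattern of $T_u$.

For a large enough polynomial $p_1$, a one-tape machine decides validity in polynomial time within the space of the row. The standard tableau construction [20] then gives a finite set of marks, with constraints on horizontal and vertical neighbors, having two properties. Every correctly marked rectangle has a valid bottom row. Every valid row of level $k$ is the bottom row of such a rectangle with area at most a polynomial $p_2(k)$.

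Each mark records which sides of the rectangle it lies on. Horizontal neighbors agree about the top and bottom sides, and vertical neighbors agree about the left and right sides. A left-side mark never follows another mark horizontally, and a bottom-side mark never lies above another. The symbol $\triangleright$ occurs on track 1 exactly at a lower left corner. A point with such a mark is a *root*. We also allow an empty mark, to which no rule applies.

*The test.* Fix an integer $N\geqslant\sum_k2^{-k}p_2(k)$. The generators are $s_1,s_2,s_3,h,g,q,d_0,d_1,o$. The rules at a point $v$ are as follows.

- **(B1)** Unless $v$ is on the right side, the mark of $hv$ is allowed to the right of the mark of $v$. Unless $v$ is on the top side, the mark of $gv$ is allowed above it. If $v$ is on neither side, then $hgv=ghv$.
- **(B2)** Let $v$ be on the bottom side and let $s=s_i^{\pm1}$. Then $sv$ is on the bottom side and has the same track-1 symbol. Unless $v$ is on the right side, $shv=hsv$.
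- **(B3)** If the track-1 symbol of $v$ is an opening bracket, then $qv=v$. If it is a letter $s$, then $qv=shqh^{-1}v$. If it is a closing bracket, the answer bit states whether $q$ fixes $h^{-1}v$.
- **(B4)** Suppose track 2 of $v$ is not blank, and let $i\in\{0,1\}$. Then $d_iv$ is on the bottom side and carries that symbol on track 1. Unless the symbol is $\triangleleft$, we have $d_ihv=hd_iv$. If $v$ is a root, then $d_iv$ has side bit $i$.
- **(B5)** If $v$ is a flagged root, none of $ov,\dots,o^{N-1}v$ is a flagged root.

With an integer $K$ to be chosen below, the cost is

$$c(v)=NK\cdot\mathbf 1\{v\text{ violates a rule}\}-N\cdot\mathbf 1\{v\text{ is a root with digit }1\}.\tag{9}$$

*Upper bound.* Let $0.\alpha_1\alpha_2\ldots$ be the nonterminating binary expansion of $\alpha$. All its prefixes lie in $\mathcal L$. Fix a depth $D$. For each $k\leqslant D$, take a perfect action of $T_{\alpha_1\cdots\alpha_{2k}}$. By taking disjoint copies, we may assume that it has $M2^{D-k}$ points, for a common integer $M$.

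Make one rectangle for each of these points, using the pattern of the point as the answers. Add empty points to reach a total of $NM2^D$, which the choice of $N$ permits. Define the generators as follows.

- The generators $h$ and $g$ move right and up within rectangles.
- Each $s_i$ permutes the bottom rows of a level according to its perfect action.
- At an opening bracket or a letter, $q$ moves to the same position of the row reached by the part of the current word read so far.
- The maps $d_0,d_1$ give each rectangle of level $k\geqslant1$ two children of level $k-1$, with no child shared. Side bits are set accordingly.
- The cycles of $o$ have length $N$ and contain one root of level 0 each.

These maps are injective where defined, so they extend to permutations. No rule is violated, and the average cost is $-0.\alpha_1\cdots\alpha_D$. Hence $\operatorname{val}(T)\leqslant-\alpha$.

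*Lower bound.* Consider any marked action with $n$ points, of which $B$ violate a rule. From a root $\rho$, walk along $h$ until a right-side or violating point is reached. From each nonviolating point of this walk, go along $g$ until a top-side or violating point is reached. These walks end, since otherwise they would return to their starting side, which (B1) forbids.

Call $\rho$ *good* if no violating point is met, and *bad* otherwise. For a good root, (B1) shows by induction that adjacent columns have equal height and are joined by $h$. The marks thus form a correct rectangle, so $\rho$ has a valid row and a label.

There are at most $3B$ bad roots. Indeed, suppose the walks from $\rho$ meet a violating point $v$. Either $v=\rho$, or $v$ was reached from $h^{-1}v$ or $g^{-1}v$. From that predecessor we recover $\rho$ by applying $g^{-1}$ down to the bottom side and then $h^{-1}$ to the left side.

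Next we bound the number of false labels. Say that a root *spells* $u$ if the track-1 symbols along $h$ begin with $\triangleright u\triangleleft$. Let $G_u$ be the set of good roots with label $u$, and let $B_u$ count the bad roots that spell $u$. Then $\sum_uB_u\leqslant3B$.

By (B2), each letter $s$ maps a root $\rho\in G_u$ to a root that spells $u$, and $sh^j\rho=h^js\rho$ along its row. Define an action of $s_1,s_2,s_3$ on $G_u$ by keeping all moves that stay in $G_u$ and completing them to permutations.

Follow the words of $T_u$ letter by letter from $\rho\in G_u$, in the original action. Suppose that we never leave $G_u$. Then (B3) gives, by induction on the position $j$, that $qh^j\rho=h^j\rho'$, where $\rho'$ is the root reached so far in the current word. The answer bits of $\rho$ are therefore its true pattern in the action on $G_u$, and $\rho$ passes $T_u$.

Otherwise, some partial word sends $\rho$ to a bad root that spells $u$. Partial words act injectively, so this happens for at most $p_1(k)B_u$ roots, where $|u|=2k$. By Theorem 3,

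$$|G_u|\leqslant p_0(2k)\,p_1(k)\,B_u\qquad\text{for }u\notin\mathcal L.\tag{10}$$

Finally we count digits. For $|u|=2k$, let $\theta(u)$ be the point of $[0.u,\;0.u+4^{-k}]$ nearest to $\alpha$, and put

$$F(u)=2^k\big(\theta(u)-0.u_1\cdots u_k\big)\in[0,1].$$

At level 0 this equals $\alpha$. For $k\geqslant1$, let $u'=u_1\cdots u_{2k-2}$. The interval of $u$ lies in that of $u'$, so $\theta(u)-\theta(u')\leqslant4^{1-k}$. If $u\in\mathcal L$, then $\theta(u)\leqslant\theta(u')$. Hence

$$u_k+F(u)=2F(u')+2^k\big(\theta(u)-\theta(u')\big)\leqslant2F(u')+2^{2-k}\,\mathbf 1\{u\notin\mathcal L\}.\tag{11}$$

By (B4), the children $d_0\rho,d_1\rho$ of a good root with label $u$ spell $u'$. All these children are distinct, because the $d_i$ are permutations and the side bits differ. So at most $3B$ good roots have a bad child. By (B5), at most $n/N$ good roots have level 0.

Sum $u_k+F(u)$ over all good roots. Use (11) when both children are good, the bound 2 when a child is bad, and the value $\alpha$ at level 0. The children's terms $F(u')$ total at most the sum of $F$ over all good roots, so they can be cancelled. Including the bad roots, the number of roots with digit 1 is at most

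$$\frac{\alpha n}N+9B+\sum_{k\geqslant1}\ \sum_{u\notin\mathcal L,\ |u|=2k}2^{2-k}|G_u|.$$

By (10), this is at most $\alpha n/N+KB$ for any integer

$$K\geqslant9+3\sup_k2^{2-k}p_0(2k)p_1(k).$$

The supremum is finite because $p_0$ and $p_1$ are polynomials. With this $K$, the average of (9) is at least $-\alpha$. ∎

**Remark 2.** After rescaling, (9) is a rational convex combination of pass/fail decisions. Taking $\alpha$ uncomputable therefore gives a single subgroup test, in the sense of [12], whose sofic value is uncomputable.

### C. Characterization of the Minimum Wear Cost

**Theorem 7.** *For a real number $\beta$, the following are equivalent.*

*(a) $\beta$ is upper semicomputable.*

*(b) $\beta=A^*(P,U)$ for a rational instance, with costs of either sign.*

*(c) $\beta+C=A^*(P,U)$ for an integer $C$ and a rational instance with nonnegative costs.*

*The alphabet may depend on $\beta$. For any $\epsilon\in(0,1)$, the instances in (b) and (c) can be chosen so that $P$ has uniform marginals and all its entries are within a factor $1\pm\epsilon$ of uniform.* □

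*Proof:* Suppose (a) holds. Then $\alpha=\lfloor\beta\rfloor+1-\beta$ is lower semicomputable and lies in $(0,1]$. Theorems 6 and 5 give an instance with minimum cost $-\alpha$, and a small $\eta$ gives the stated properties of $P$. Adding $\lfloor\beta\rfloor+1$ to the costs proves (b). Adding a large integer gives (c) from (b). Finally, the costs of all codes for a rational instance form a computable sequence of rationals, so (c) implies (a). ∎

**Corollary 8.** *There is one rational instance, with nonnegative costs and a full-support source with uniform marginals, for which the following hold.*

*(a) The minimum wear cost $A^*$ is not a computable number.*

*(b) For every algorithm that lists valid rational lower bounds on $A^*$, there is a $\gamma>0$ such that all its bounds are at most $A^*-\gamma$.*

*(c) The smallest code length that achieves cost at most $A^*+2^{-k}$ is not bounded by any computable function of $k$.* □

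*Proof:* Apply Theorem 7 to $\beta=-\sum4^{-i}$, where the sum is over the indices $i\geqslant1$ of halting Turing machines. This number is upper semicomputable but not computable, which gives (a). If (b) failed, $A^*$ would also be lower semicomputable. If (c) failed, exhaustive search up to the bound would compute $A^*$. ∎

**Remark 3.** Each page of this source is incompressible. If the pages were also independent, every code would cost exactly the mean of $U$. The entire difficulty comes from their correlation. Part (a) excludes every expression for the minimum that can be evaluated to arbitrary precision, even one designed for this instance alone.

## IV. CONCLUSION

We characterized the minimum wear costs of rate-1 shaping codes for two separately encoded, correlated pages. Over rational instances with finite alphabets of arbitrary size, and up to an integer shift, they are the upper semicomputable numbers. The only general restriction on the value is thus that a search through codes approaches it from above, and the formula of [3] has no computable extension to this model. We do not know the smallest alphabet for which an uncomputable value occurs, or whether the minimum is computable for the four-level cell.

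## APPENDIX A
## PROOF OF THEOREM 3

Write $\|O\|^2=\operatorname{tr}(O^*O)$, with all traces divided by $d$. We first record two matrix facts. The proof of the first follows ideas of Gowers and Hatami [21] and de la Salle [22].

**Lemma 9.** *(a) Let $O_1,\dots,O_L$ be $d\times d$ unitaries with $\|O_i^2-I\|\leqslant\zeta$ and $\|O_iO_j-O_jO_i\|\leqslant\zeta$. Then there are commuting Hermitian unitaries $\hat O_i$ of the same size with $\|\hat O_i-O_i\|\leqslant7L^2\zeta$.*

*(b) Let $(O_i)$ and $(O'_i)$ each be a commuting family of Hermitian unitaries, with joint spectral projections $\Pi^a$ and $\Pi'^a$. Put $\Delta=\frac14\sum_i\|O_i-O'_i\|^2$. For every Boolean function $\kappa$ and all contractions $G_a$,*

$$\Big\|\sum_a\kappa(a)(\Pi^a-\Pi'^a)\Big\|^2\leqslant\Delta,\qquad\Big|\sum_a\operatorname{tr}\big((\Pi^a-\Pi'^a)G_a\big)\Big|\leqslant\sqrt{8\Delta}.$$

□

*Proof:* (a) For $a\in\mathbb F_2^L$, write $O^a=O_1^{a_1}\cdots O_L^{a_L}$. Define an isometry by $Wf=2^{-L/2}(O^af)_a$. Let $S_i$ flip the $i$th bit of the index $a$. Then $\|S_iW-WO_i\|\leqslant L\zeta$, and so $\|S^aW-WO^a\|\leqslant L^2\zeta$.

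Let $Q=WW^*$, and let $\bar Q$ be the average of $S^aQS^a$. Then $\|Q-\bar Q\|\leqslant2L^2\zeta$, and $\bar Q$ commutes with every $S_i$. Let $Q'$ project onto $d$ joint eigenvectors of $\bar Q$ and the $S_i$ with the largest $\bar Q$-eigenvalues. Since $0\leqslant\bar Q\leqslant I$ and $\operatorname{tr}\bar Q=1$,

$$\operatorname{tr}(Q'Q)=\operatorname{tr}(Q'\bar Q)\geqslant\operatorname{tr}\bar Q^2=1-\|Q-\bar Q\|^2.$$

Take a polar decomposition $Q'W=W'|Q'W|$, with $W'$ an isometry onto the range of $Q'$. Then $\operatorname{tr}(W'^*W)=\operatorname{tr}|Q'W|\geqslant\operatorname{tr}(Q'Q)$, so $\|W-W'\|\leqslant3L^2\zeta$. The matrices $\hat O_i=W'^*S_iW'$ have the required properties.

(b) Under the distribution $\operatorname{tr}(\Pi^a\Pi'^{a'})$, the event $a_i\ne a'_i$ has probability $\frac14\|O_i-O'_i\|^2$. Thus $\Pr\{a\neq a'\}\leqslant\Delta$. The first quantity equals $\Pr\{\kappa(a)\ne\kappa(a')\}$, which proves the first bound.

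Also, $\sum_a\|\Pi^a-\Pi'^a\|^2\leqslant2\Delta$. The second bound follows from the Cauchy–Schwarz inequality and the identity $\Pi-\Pi'=\Pi(\Pi-\Pi')+(\Pi-\Pi')\Pi'$. ∎

*Proof of Theorem 3:* Throughout, "polynomial" means polynomial in $|u|$. We first build a test whose decision takes polynomial space. We then reduce this to polynomial time, and finally reduce the number of generators.

*Step 1: a test with a polynomial-space decision.* Apply Theorem 2 to a machine that halts exactly when $u\in\mathcal L$. Pad all answers to a common polynomial length $\ell$ with unreadable bits that the referee ignores.

For $r\in\mathbb F_2^m$, use $r_2,\dots,r_m$ as the referee's coins, and let $r_1$ select one of the two questions, denoted $x(r)$. The other question is $x(\bar r)$, where $\bar r$ is $r$ with its first bit flipped. Write the answers to $x(r)$ and $x(\bar r)$, in that order, as $a\in\mathbb F_2^{2\ell}$. Acceptance is equivalent to a system

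$$\sum_{i=1}^{2\ell}\kappa_{t,i}\,a_i=\kappa_{t,0},\qquad 1\leqslant t\leqslant2\ell,\tag{12}$$

whose coefficients depend only on $r$ and the readable bits. A canonical system can be found in polynomial space.

Order each class $\{r:x(r)=x\}$ cyclically, using lexicographic order. For $0\leqslant t<m$, let $\nu_t$ move each string $2^t$ places forward in its class. These permutations can also be computed in polynomial space.

Each point $v$ of the test has a label $\xi(v)\in\mathbb F_2^m$ as its mark. The generators are $J$, flips $e_1,\dots,e_m$, elements $O_1,\dots,O_\ell$, elements $K_{t,i}$ for $1\leqslant t,i\leqslant2\ell$, and switches $B_{t,j}$ for $0\leqslant t<m$ and $1\leqslant j<2m$. Put

$$O_{\ell+i}=e_1O_ie_1,\qquad R_t=B_{t,1}\cdots B_{t,2m-1}.$$

Let $1_j$ be the $j$th unit vector. A point $v$ with label $r$ passes if the following hold.

- **(R1)** We have $Jv\ne v$, and the squares of $J$, $e_j$, and $O_i$ fix $v$. At $v$, the element $J$ commutes with every generator, the flips commute with each other, $O_1,\dots,O_{2\ell}$ commute with each other, and each $R_t$ commutes with $O_1,\dots,O_\ell$.
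- **(R2)** The labels of $Jv$ and $O_iv$ are $r$. The label of $e_jv$ is $r+1_j$, and that of $R_tv$ is $\nu_t(r)$.
- **(R3)** Each $B_{t,j}v$ is one of $v,e_1v,\dots,e_mv$.
- **(R4)** For each readable position $i$, there is a bit $a_i$ with $O_iv=J^{a_i}v$. With the coefficients that these bits determine, $K_{t,i}v=O_i^{\kappa_{t,i}}v$ and $K_{t,1}\cdots K_{t,2\ell}\,v=J^{\kappa_{t,0}}v$.

Suppose $u\in\mathcal L$, and take the strategy of Theorem 2(b). Let $V$ consist of the pairs $(r,f)$, where $f$ is plus or minus a basis vector. Let $J$ negate $f$, let $e_j$ flip $r_j$, and let $O_i$ apply the $i$th matrix of $x(r)$ to $f$. Padding bits get the identity matrix.

Every permutation of $\mathbb F_2^m$ is a product of $2m-1$ permutations that each change only one coordinate [23]. We can therefore choose the switches so that $R_t(r,f)=(\nu_t(r),f)$.

Define $K_{t,i}$ by (R4). It is a permutation because $O_i$ commutes with the readable matrices and hence preserves the readable bits. The product relation holds because every nonzero joint eigenspace satisfies (12). This action is perfect.

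Now take any action in which a fraction $\epsilon$ of the points fail. We will construct a strategy for the game. After doubling $V$, we can change $J$ at failing points so that it becomes an involution without fixed points. By (F2), this multiplies $\epsilon$ by at most a polynomial.

Choose $v\in V$ and $r\in\mathbb F_2^m$ uniformly and independently. Call an event *rare* if its probability is at most a polynomial times $\epsilon$. Put

$$\delta=r+\xi(v),\qquad E_\delta=e_1^{\delta_1}\cdots e_m^{\delta_m},\qquad p=E_\delta v.$$

The vector $\delta$ is uniform and independent of $v$. Any word that depends only on $\delta$ thus sends $v$ to a uniform point. So we may apply the rules at polynomially many such points, outside a rare event. In particular, outside a rare event,

$$\xi(p)=r,\qquad E_\delta Jv=JE_\delta v,\qquad e_jE_\delta v=E_{\delta+1_j}v\ \text{ for all }j.\tag{13}$$

For $G\in\{O_i,K_{t,i}\}$, define $G^rv=E_\delta^{-1}GE_\delta v$. Outside a rare event, $G^rv$ has the label of $v$, and $G^rJv=JG^rv$. For fixed $r$, the map $G^r$ is injective on the points whose label it keeps, since that label determines $\delta$. We can therefore alter these maps on a rare set of pairs $(v,r)$ so that each $G^r$ is a permutation commuting with $J$.

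Along a product of polynomially many such maps, $\delta$ stays the same outside a rare event. Hence the relations that (R1) and (R4) impose on $J,O_i,K_{t,i}$ at $p$ hold for $J,O_i^r,K_{t,i}^r$ at $v$, outside a rare event. We claim that, again outside a rare event,

$$O^r_{\ell+i}v=O_i^{\bar r}v,\qquad O_i^rv=O_i^{\nu_t(r)}v\qquad(i\leqslant\ell).\tag{14}$$

The first identity follows from the relations among the flips.

For the second, define $\omega_s(p)=E_{\xi(p)+s}^{-1}\,p$, and take $s=\xi(p)+\delta$. The change of variables $(v,\delta)\mapsto(p,s)$ is a bijection, so $(p,s)$ is uniform. We have $\omega_s(p)=v$, and $s=\xi(v)$ outside a rare event.

By (13) and (R2), each flip preserves $\omega_s$ at a uniform point, outside a rare event. By (R3), so does each switch. The switches are permutations, so the same is true of their product $R_t$. Since $R_tp$ has label $\nu_t(r)$, this gives

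$$R_tE_\delta v=E_{\delta'}v,\qquad\delta'=\nu_t(r)+\xi(v).$$

Apply this also to $v'=O_i^rv$. The pair $(v',r)$ is uniform, and $v'$ has the label of $v$ outside a rare event. Thus

$$E_{\delta'}v'=R_tO_ip=O_iR_tp=O_iE_{\delta'}v,$$

which proves (14).

Permutations commuting with $J$ act as signed permutation matrices on the space of functions $f$ with $f\circ J=-f$. For matrices depending on $r$, write $\approx$ when their squared distance, averaged over $r$, is at most a polynomial times $\epsilon$. Lemma 9(a) gives, for each $r$, commuting Hermitian unitaries $\hat O_1^r,\dots,\hat O_{2\ell}^r$ with $\hat O_i^r\approx O_i^r$.

For readable $i$, let $D_i^r$ be diagonal, with entry $-1$ where $O_i^r$ agrees with $J$ and entry $1$ elsewhere. By (R4), $O_i^r\approx D_i^r$. Let $C_{t,i}$ be the diagonal projection obtained by evaluating $\kappa_{t,i}$ on this diagonal family. Then (R4) also gives

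$$K^r_{t,i}\approx O_i^rC_{t,i}+I-C_{t,i},\qquad K^r_{t,1}\cdots K^r_{t,2\ell}\approx I-2C_{t,0}.$$

By Lemma 9(b), $C_{t,i}\approx\hat C_{t,i}$, where $\hat C_{t,i}$ is the same function of the family $\hat O^r$. Therefore

$$\prod_i\big(\hat O_i^r\hat C_{t,i}+I-\hat C_{t,i}\big)\approx I-2\hat C_{t,0}.$$

All matrices in this relation commute. On the joint eigenspace indexed by $a$, the two sides agree exactly when $a$ satisfies equation $t$ of (12). So a joint measurement of $\hat O^r$ gives rejected answers only with probability polynomial times $\epsilon$, on average over $r$.

It remains to make the matrices depend on the question alone. By (14), $\hat O_i^{\nu_t(r)}\approx\hat O_i^r$ for $i\leqslant\ell$. Every cyclic shift of a class is a product of at most $m$ of the $\nu_t$. Averaging over the shifts, we find a representative $r_x$ of each class such that $\hat O_i^{r_{x(r)}}\approx\hat O_i^r$ for all $i\leqslant\ell$.

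Answer question $x$ with the first $\ell$ matrices of $\hat O^{r_x}$, discarding padding bits. By (14), the families used for $x(r)$ and $x(\bar r)$ approximate the two halves of $\hat O^r$. Two applications of Lemma 9(b) show that this strategy is rejected with probability at most a polynomial times $\sqrt\epsilon$. If $u\notin\mathcal L$, that probability is at least $1/2$. Hence $\epsilon$ is at least the inverse of a polynomial.

*Step 2: a polynomial-time decision.* Remove the marks by (F1). Since IP = PSPACE [24], the statement that a given pattern passes has a polynomial-time public-coin interactive proof with perfect completeness and soundness error $1/2$. Write its transcript as $\mu_0,z_1,\mu_1,\dots,z_L,\mu_L$, where the $\mu_i$ are messages of the prover and the $z_i$ are single coins.

Give each point a transcript as its mark, and add generators $f_1,\dots,f_L$. A point $v$ passes the new test if two conditions hold. First, the verifier accepts the transcript of $v$ for the pattern of $v$. Second, each $f_iv$ has the same pattern as $v$, the same transcript through $\mu_{i-1}$, and the opposite coin $z_i$.

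A perfect action on $V$ extends to $V\times\{0,1\}^L$, using the honest prover and letting $f_i$ flip coin $i$.

Conversely, suppose that a fraction $\epsilon$ of the points fail the new test. Let $H_i(v)$ be the best acceptance probability after the transcript of $v$ has been played through coin $i$. At a passing point,

$$H_L(v)=1,\qquad H_{i-1}(v)\geqslant\tfrac12\big(H_i(v)+H_i(f_iv)\big).$$

Since each $f_i$ is a permutation, the average of $H_0$ is at least $1-(L+1)\epsilon$. But $H_0(v)\leqslant1/2$ whenever $v$ fails the old test. So at most a fraction $2(L+1)\epsilon$ of the points fail the old test, and the gap remains inverse polynomial.

*Step 3: three generators.* Remove the marks again. Let the test have generators $g_0,\dots,g_{M-1}$, total word length $\Lambda$, and gap $\gamma$. Take new generators $a,b$ and a one-bit mark called *active*. Interpret $g_i$ as $b^{-i}ab^i$.

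Require of every $v$ that one of $v,bv,\dots,b^{M-1}v$ be active. Require of every active $v$ that all $g_iv$ be active and that $v$ pass the old test.

A perfect action on $V$ extends to $V\times\mathbb Z_M$. Put $b(v,j)=(v,j+1)$ and $a(v,j)=(g_jv,j)$, and make the points $(v,0)$ active.

Conversely, suppose that a fraction $\epsilon\leqslant1/2$ of the points fail. At least a fraction $1/(2M)$ are active. Changing each $g_i$ on at most a fraction $2\epsilon$ of the points makes it preserve the active set. If $u\notin\mathcal L$, then (F2) and the old test on that set give

$$\frac{\gamma}{2M}\leqslant(2\Lambda+1)\epsilon.$$

The gap is again inverse polynomial. By (F1), the mark needs one more generator. ∎

## APPENDIX B
## PROOF OF LEMMA 4

*Proof:* Let $\chi_S$ be the product of a nonempty set $S$ of bits of $Z^n$. By (3), $E[\chi_S\mid X^n]$ is a number $\theta_S\geqslant0$ times a product of bits of $X^n$. Different sets $S$ with $\theta_S>0$ give different products. For the single bit $z_r(i)$, the conditional mean is $\lambda_rx_r(i)$. For every other $S$, we have $\theta_S\leqslant\max\{\tau,4\eta^2\}=\tau$.

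Put $\lambda_{R+1}=\tau$. Let $E_t$ project onto the span of the functions $x_r(i)$ with $r\leqslant t$, and define $E'_t$ in the same way from the $z_r(i)$. Let $f(X^n)$ and $f'(Z^n)$ have mean 0 and norm 1. Expand both in products of bits and use $2ab\leqslant a^2+b^2$. This gives

$$E[ff']\leqslant\tau+\frac12\sum_{t=1}^R(\lambda_t-\lambda_{t+1})\big(\|E_tf\|_2^2+\|E'_tf'\|_2^2\big).\tag{15}$$

The output of a bijection is uniform, so the functions $y_r(j)$ are orthonormal with mean 0. Let $F_s$ project onto the span of those with $r\leqslant s$. Define $F'_s$ likewise for the second page.

Sum (15) over the pairs $(y_r(j),y'_r(j))$ with weights $R+1-r$. With $\operatorname{Tr}$ the ordinary trace, we obtain

$$n\bar U_1\geqslant\frac12\sum_{s,t=1}^R(\lambda_t-\lambda_{t+1})\big(2n\min\{s,t\}-\operatorname{Tr}F_sE_t-\operatorname{Tr}F'_sE'_t\big).\tag{16}$$

The trace of a product of two projections is at most the smaller rank. So every term is nonnegative, and $\bar U_1\geqslant0$.

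The terms with $s=t$ give

$$\operatorname{Tr}(F_s-E_s)^2=2(ns-\operatorname{Tr}F_sE_s)=O(n\bar U_1).$$

Let $\epsilon_{r,j}$ be the squared distance of $y_r(j)$ from the span of $x_r(1),\dots,x_r(n)$. Comparing $F_r-F_{r-1}$ with $E_r-E_{r-1}$, where $F_0=E_0=0$, gives $\sum_{r,j}\epsilon_{r,j}=O(n\bar U_1)$.

The theorem of [19] states the following. If a Boolean function of uniform bits has Fourier weight at least $1-\epsilon$ in degree one, then it differs from some bit or its negative with probability $O(\epsilon)$, with an absolute constant.

Apply this to $y_r(j)$. If the resulting bit is not in slot $r$, then $\epsilon_{r,j}$ is bounded below by a constant, and any bit of slot $r$ satisfies a bound of the same form. The same argument applies to the second page. We thus find indices and signs such that

$$y_r(j)=\pm x_r(\pi_r(j)),\qquad y'_r(j)=\pm z_r(\pi'_r(j)),$$

with error probabilities that sum to $O(n\bar U_1)$.

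Substituting these bits changes $\bar U_1$ by $O(\bar U_1)$. Their product has mean $\lambda_r$ if the indices and signs agree, and mean at most 0 otherwise. Hence they agree for all but $O(n\bar U_1)$ pairs $(r,j)$. When they agree, the product is $e_r(\pi_r(j))$.

Finally, two orthogonal Boolean functions cannot both equal the same bit, up to sign, with error probability below $1/4$. So $\pi_r$ is injective outside $O(n\bar U_1)$ cells. Redefining it on those cells makes it a permutation and preserves the bound. ∎

## REFERENCES

[1] A. Jagmohan, M. Franceschini, L. A. Lastras-Montaño, and J. Karidis, "Adaptive endurance coding for NAND flash," in *Proc. IEEE GLOBECOM Workshops*, 2010.

[2] E. Sharon *et al.*, "Data shaping for improving endurance and reliability in sub-20nm NAND," Flash Memory Summit, 2014.

[3] Y. Liu, P. Huang, and P. H. Siegel, "Performance of optimal data shaping codes," arXiv:1704.05522.

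[4] Y. Liu, P. Huang, A. W. Bergman, and P. H. Siegel, "Rate-constrained shaping codes for structured sources," arXiv:2001.02748.

[5] Y. Liu, Y. Li, P. Huang, and P. H. Siegel, "Rate-constrained shaping codes for finite-state channels with cost," arXiv:2205.03731.

[6] Y. Liu and P. H. Siegel, "On the performance of direct shaping codes," arXiv:2007.05638.

[7] A. Hareedy, S. Zheng, P. Siegel, and R. Calderbank, "Read-and-run constrained coding for modern flash devices," arXiv:2111.07415.

[8] T. M. Cover, A. El Gamal, and M. Salehi, "Multiple access channels with arbitrarily correlated sources," *IEEE Trans. Inf. Theory*, vol. 26, 1980.

[9] A. De, E. Mossel, and J. Neeman, "Non interactive simulation of correlated distributions is decidable," in *Proc. SODA*, 2018.

[10] C. T. Li, "Undecidability of network coding, conditional information inequalities, and conditional independence implication," *IEEE Trans. Inf. Theory*, vol. 69, 2023.

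[11] Z. Ji, A. Natarajan, T. Vidick, J. Wright, and H. Yuen, "MIP\* = RE," arXiv:2001.04383.

[12] L. Bowen, M. Chapman, A. Lubotzky, and T. Vidick, "The Aldous–Lyons conjecture I: Subgroup tests," arXiv:2408.00110.

[13] L. Bowen, M. Chapman, and T. Vidick, "The Aldous–Lyons conjecture II: Undecidability," arXiv:2501.00173.

[14] "The uncomputability of quantum capacity," arXiv:2612.19998.

[15] "The uncomputability of Gaussian network capacity," arXiv:2612.51166.

[16] M. Hochman and T. Meyerovitch, "A characterization of the entropies of multidimensional shifts of finite type," *Ann. of Math.*, vol. 171, 2010.

[17] K. Marton, "A simple proof of the blowing-up lemma," *IEEE Trans. Inf. Theory*, vol. 32, 1986.

[18] H. S. Witsenhausen, "On sequences of pairs of dependent random variables," *SIAM J. Appl. Math.*, vol. 28, 1975.

[19] E. Friedgut, G. Kalai, and A. Naor, "Boolean functions whose Fourier transform is concentrated on the first two levels," *Adv. Appl. Math.*, vol. 29, 2002.

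[20] S. A. Cook, "The complexity of theorem-proving procedures," in *Proc. STOC*, 1971.

[21] W. T. Gowers and O. Hatami, "Inverse and stability theorems for approximate representations of finite groups," *Sb. Math.*, vol. 208, 2017.

[22] M. de la Salle, "Orthogonalization of positive operator valued measures," *C. R. Math.*, vol. 360, 2022.

[23] V. E. Beneš, *Mathematical Theory of Connecting Networks and Telephone Traffic*. Academic Press, 1965.

[24] A. Shamir, "IP = PSPACE," *J. ACM*, vol. 39, 1992.
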